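\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the number of recoverable topics in hierarchical\\ CRM-Poisson models with a large vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our goal is to find how many topics can be recovered from $n$ documents drawn from a hierarchical completely random measure (CRM) coupled with a Poisson process. We assume a vocabulary of size $W=n^{\gamma+o(1)}$ with $0<\gamma<1$, and symmetric Dirichlet topics with a fixed parameter. The base CRM has finite mean and power-law index $d\in[0,1)$, and the object-specific CRM has table sizes that decay at an exponential rate. We prove that recovery has a threshold, sharp in the exponent, at topic weight $(W/n)^{1/a}$, for an explicit $a\in(1,2]$. Above it, one draw from the posterior recovers all but a vanishing fraction of the topics. Below it, a polynomial number of guesses can detect almost none of the topics present in the corpus. For a generalized gamma base measure, or a sum of these, about $n^{d}$ topics are present and about $(n/W)^{d/a}$ are recoverable. For sparse topic priors $a<2$, so the posterior passes the square-root scale $(W/n)^{1/2}$. We show that statistical query algorithms need $\exp(n^{c})$ queries to guarantee finding a given topic below that scale.
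\end{abstract}

\section{Introduction}

Nonparametric topic models let the number of topics grow with the corpus. The hierarchical Dirichlet process \citep{teh} and the gamma-negative binomial process \citep{zhou} are the standard examples. \citet{pd} showed that an arbitrary two-level hierarchy of CRMs, coupled with a Poisson process, collapses to a Chinese restaurant franchise. They used this to fit power laws to topics, and called for a better understanding of what the different random measures are good for. The distribution theory of such hierarchies is now well developed \citep{clop,cds}, and it tells us how many topics are \emph{present} in a corpus. It does not tell us how many of them can be \emph{found} from the words.

Most recovery results concern finitely many topics. Moment methods \citep{afhkl} need linearly independent topics, and the minimax rates of \citet{bbw} and \citet{kw} for growing vocabularies need anchor words. Both conditions allow at most $W$ topics. \citet{do} and \citet{nh} remove these conditions for a fixed number of topics and a fixed vocabulary. \citet{gjm} study thresholds in a Gaussian model with a fixed number of topics, and \citet{cw} study estimation under heavy-tailed document lengths. For infinitely many atoms, the closest work is that of \citet{nguyen}. It proves posterior contraction for the base measure of a hierarchical Dirichlet process in fixed dimension, when both the number and the size of the groups grow. We know of no earlier matching bounds on the number of recoverable topics in a nonparametric model with a growing vocabulary.

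In this paper, we obtain such bounds. The answer can be explained as follows. A table of $m$ words has probability roughly $p^m$, where $p$ is fixed by the object-specific CRM. On such a table, the likelihood ratio of a new topic against uniform words has $s$-th moment roughly $M(s)^m$, where $M$ is fixed by the topic prior. Let $a$ be the root of $pM(a)=1$, capped at $2$. A topic of weight $z$ then changes the law of a document by a divergence of about $z^a$, and it becomes recoverable when $nz^a$ exceeds its dimension $W$. When $a<2$, this divergence comes from the rare documents whose length is of order $\log n$. The effect depends on the Poisson coupling, which makes document lengths random and unbounded.

Under the assumptions listed in the abstract, and stated fully in Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item A posterior draw recovers almost all topics whose weight exceeds $(W/n)^{1/a}$ by a power of $n$ (Theorem~\ref{thm:upper}). Their number may be much larger than $W$.
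\item No procedure with polynomially many guesses does better (Theorem~\ref{thm:lower}). This gives the exponent of the number of recoverable topics, and its leading constant for a gamma base measure.
\item For statistical query algorithms, any given topic whose weight is below $(W/n)^{1/2}$ by a power of $n$ can be hidden (Theorem~\ref{thm:sq}). When $a<2$, this separates them from the posterior.
\end{itemize}

The large-deviation calculation behind $z^a$ is related to the one used for detecting sparse mixtures against a known null \citep{caiwu}. Here the alternative is an unknown vector in dimension $W$, and the null contains infinitely many unknown topics. Passing from mutual information to Hellinger distance is a classical idea \citep{yb}. The query bound follows the hidden-direction pattern of \citet{dks}.

\section{Preliminaries and background}

We first collect the notation and the standard facts that we use. All limits are as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $\zeta_n$ for a sequence that decays faster than every power of $n$.

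\subsection{Poisson processes and completely random measures}

A random measure is CRM$(\rho,\mu)$ if it equals $\sum_k z_k\delta_{x_k}$, where the pairs $(z_k,x_k)$ form a Poisson process with mean measure $\rho\otimes\mu$. We order the weights so that $z_1\ge z_2\ge\cdots$. If $\mu$ is a probability measure, the $x_k$ are i.i.d.\ from $\mu$ and independent of the weights.

Let $\Pi$ be a Poisson process with $\sigma$-finite mean measure $\nu$. The Mecke formula \citep{lp} states that $\E\sum_{v\in\Pi}F(v,\Pi)=\int\E F(v,\Pi+\delta_v)\,\nu(\dd v)$ for $F\ge0$. We also use the modified logarithmic Sobolev inequality of \citet{wu}. If $F=F(\Pi)$ is positive and integrable, and $F_v=F(\Pi+\delta_v)$, then
\begin{equation}\label{eq:wu}
\E[F\log F]-\E F\log\E F\le\int\E\Big[F_v\log\frac{F_v}{F}-F_v+F\Big]\nu(\dd v).
\end{equation}

\subsection{Divergences}

For discrete laws, let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and $Pf=\sum_yP(y)f(y)$. By the Cauchy--Schwarz inequality,
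\begin{equation}\label{eq:hell}
H^2(P,Q)\ge\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2,\qquad
H^2(P,Q)\ge\frac{(Pf-Qf)^2}{2(Pf^2+Qf^2)}.
\end{equation}
For arbitrary laws, any event $E$ and any $\lambda>0$, the variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
\lambda P(E)\le\KL(P\|Q)+e^{\lambda}Q(E).
\end{equation}

\section{The model}\label{sec:model}

Let $S$ be the set of probability vectors on $W$ words, and let $\mu$ be the Dirichlet$(\eta,\dots,\eta)$ law on $S$. Following \citet{pd}, the corpus $X=(X_1,\dots,X_n)$ is generated in four steps.
\begin{itemize}
\item Draw the base measure $\Phi=\sum_kz_k\delta_{x_k}$ from CRM$(\rho,\mu)$. Its atoms $x_k$ are the topics.
\item Given $\Phi$, draw $\Lambda_1,\dots,\Lambda_n$ independently from CRM$(\bar\rho,\Phi)$.
\item Draw a Poisson process $N_i$ with mean measure $\Lambda_i$.
\item Each point $x$ of $N_i$ emits one word from $x$. The document $X_i$ is the resulting bag of words.
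\end{itemize}
Let $\bar\psi(t)=\int(1-e^{-ts})\bar\rho(\dd s)$, and define
\[
\kappa_m=\int e^{-s}\frac{s^m}{m!}\,\bar\rho(\dd s)\quad(m\ge1),\qquad\kappa=\sum_m\kappa_m=\bar\psi(1).
\]
Since $\bar\psi(1-e^{-t})=\sum_m\kappa_m(1-e^{-mt})$, integrating out $\Lambda_i$ gives the collapsed representation of \citet{pd}. Given $\Phi$, the \emph{tables} $(m,x)$ of a document form a Poisson process with mean measure $\kappa_m\Phi(\dd x)$, and each table emits $m$ i.i.d.\ words from $x$. We write $P_\Phi$ for the law of one document and $|y|$ for the length of a bag $y$. Convolution refers to merging bags, so $P_{\phi+\phi'}=P_\phi*P_{\phi'}$.

The following assumptions hold throughout. The parameters $\eta,\rho,\bar\rho$ are known and do not depend on $n$.
\begin{itemize}
\item[(A1)] $W=n^{\gamma+o(1)}$ for some $\gamma\in(0,1)$.
\item[(A2)] $\rho$ is non-atomic with infinite mass, $\int z\rho(\dd z)<\infty$, and $\rho[z,\infty)=z^{-d+o(1)}$ as $z\downarrow0$, for some $d\in[0,1)$.
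\item[(A3)] $\kappa_m^{1/m}\to p$ for some $p\in(0,1)$.
\end{itemize}
\textbf{Note:} Gamma and generalized gamma processes, and their finite sums, satisfy (A2), with $d$ the largest discount. They also satisfy (A3). If $\bar\rho(\dd s)\propto s^{-1-\bar d}e^{-s/c}\dd s$, then $p=c/(1+c)$.

Let $G$ be a gamma variable with shape and rate $\eta$. We define
\begin{equation}\label{eq:a}
M(s)=\E G^s=\frac{\Gamma(\eta+s)}{\eta^s\Gamma(\eta)},\qquad
a=\max\{s\in[1,2]:pM(s)\le1\},\qquad
\beta_*=\frac{1-\gamma}{a}.
\end{equation}
The function $\log M$ is strictly convex and vanishes at $0$ and $1$. Hence $a>1$, and $a<2$ exactly when $\eta<p/(1-p)$.

For a function $f$ on words, let $\av f=W^{-1}\sum_wf(w)$ and $\|f\|=\av{f^2}^{1/2}$. For a topic $x$ we write $\xi=Wx$ and $g=\xi-1$, with matching subscripts and accents. The distance $\|\xi-\xi'\|$ dominates the $\ell_1$ distance between $x$ and $x'$. For independent topics it tends to $\sqrt{2/\eta}$.

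\section{The recovery threshold}

We use a strong notion of success for the positive result and a weak one for the negative result. Two atoms $(z,x)$ and $(\hat z,\hat x)$ are \emph{$\eps$-partners} if
\[
\|\xi-\hat\xi\|\le\eps\quad\text{and}\quad n^{-\eps}\le\hat z/z\le n^{\eps}.
\]
A set of words $A$ \emph{$\eps$-detects} a topic $x$ if $x(A)\ge|A|/W+\eps$. Probabilities refer to the joint law of $\Phi$, the corpus and any further randomization. Proofs are deferred to the appendix.

\begin{thm}\label{thm:upper}
Assume (A1)--(A3), and let $\hat\Phi$ be a draw from the posterior of $\Phi$ given $X$. Fix $0<\beta<\beta_*$, $\eps>0$ and $0<c<(a-d)(\beta_*-\beta)$. Then w.h.p.\ all but at most $n^{d\beta-c}$ of the $n^{d\beta+o(1)}$ atoms of $\Phi$ with weight at least $n^{-\beta}$ have an $\eps$-partner in $\hat\Phi$. The same holds with $\Phi$ and $\hat\Phi$ interchanged.
\end{thm}

\begin{thm}\label{thm:lower}
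Assume (A1)--(A3). Fix $\beta>\beta_*$, $\eps>0$, $D>0$ and $0<c<a(\beta-\beta_*)$. Consider any procedure that reads $X$ and returns at most $n^D$ sets of words. Then w.h.p.\ these sets $\eps$-detect at most $n^{d\beta-c}$ topics with weight in $[n^{-D},n^{-\beta}]$.
\end{thm}

\noindent\textbf{Note 1:} When $d=0$, neither theorem has any exceptional topics. The cutoff $n^{-D}$ is needed because the infinitely many atoms of $\Phi$ are dense in $S$.

\smallskip
\noindent\textbf{Note 2:} Recovery implies detection. If $\|\xi-\hat\xi\|\le\eps$, then $A=\{w:\hat x(w)>1/W\}$ satisfies $x(A)-|A|/W\ge\av{|g|}/2-\eps$. Moreover $\av{|g|}\ge\av{g^2}^{3/2}\av{g^4}^{-1/2}$, which w.h.p.\ is bounded away from zero for all topics of weight at least $n^{-D}$ (Lemma~\ref{lem:typ}).

\smallskip
Call a topic \emph{present} if it emits at least one word of the corpus. The number of present topics is Poisson with mean $\int(1-e^{-\kappa nz})\rho(\dd z)$.

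\begin{corollary}\label{cor:count}
Assume (A1)--(A3), and fix $0<\beta<\beta_*<\beta'$ and $\eps>0$. W.h.p.\ at least $(1-o(1))\rho[n^{-\beta},\infty)$ present topics have an $\eps$-partner in a posterior draw. Any procedure that returns polynomially many sets w.h.p.\ $\eps$-detects at most $(1+o(1))\rho[n^{-\beta'},\infty)$ present topics.
\end{corollary}

\noindent\textbf{Example 1: A gamma process at both levels}\\
Let $\rho(\dd z)=\theta z^{-1}e^{-z}\dd z$ and $\bar\rho(\dd s)=s^{-1}e^{-s}\dd s$. Then $p=1/2$, so $a<2$ exactly when $\eta<1$. For $\eta=0.5,\ 0.1,\ 0.01$ we get $a\approx1.69,\ 1.33,\ 1.17$. About $\theta\log n$ topics are present, and the recoverable fraction of them tends to $(1-\gamma)/a$.

\smallskip
\noindent\textbf{Example 2: A sum of generalized gamma processes as base measure}\\
Keep $\bar\rho$, and let $\rho(\dd z)=\sum_q\theta_qz^{-1-d_q}e^{-z}\dd z/\Gamma(1-d_q)$ with $d=\max_qd_q>0$, as in \citet{pd}. Then $n^{d+o(1)}$ topics are present and $n^{d(1-\gamma)/a+o(1)}$ are recoverable. The second number exceeds $W$ when $\gamma<d/(a+d)$.

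\smallskip
The two theorems rest on the three propositions below.

\subsection{Adding a single topic}

A document can mix several heavy topics, and the average of many topics is nearly uniform. Hence a bounded number of heavy topics already provides a nearly uniform background, against which a new topic has to stand out.

\begin{proposition}\label{prop:cost}
Fix $b\in(1,a)$. There are an integer $R$ and sets $\mathcal G_n\subset S^R$ with $\mu^{\otimes R}(\mathcal G_n)\to1$ that have the following property. For each $z_0>0$ there is a constant $C$ such that, for large $n$,
\[
\int\KL(P_{\phi+z\delta_x}\|P_\phi)\,\mu(\dd x)\le C(z^b+\zeta_nz)\log W
\]
for all $z\le1$, all $(x_1,\dots,x_R)\in\mathcal G_n$ and all finite measures $\phi\ge z_0\sum_{j\le R}\delta_{x_j}$.
\end{proposition}

\subsection{Information about the base measure}

A topic above the threshold contributes at most $O(W\log n)$ to the mutual information between $\Phi$ and $X$. Inequality~\eqref{eq:wu} lets us add up the contributions of all the other topics using Proposition~\ref{prop:cost}. This gives a contraction rate for the law of a document.

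\begin{proposition}\label{prop:contract}
For a posterior draw $\hat\Phi$ and each $\sigma>0$, w.h.p.\ $H^2(P_\Phi,P_{\hat\Phi})\le n^{-(a-d)\beta_*+\sigma}$.
\end{proposition}

\subsection{From documents back to topics}

When $d>0$, this error is far larger than the effect of one topic near the threshold. We must therefore show that the effects of missed topics add up. The useful fact is that $\hat\Phi$ has the prior as its marginal law, so its topics are as well spread as those of $\Phi$.

\begin{proposition}\label{prop:match}
Let $\Phi$ and $\hat\Phi$ both have law CRM$(\rho,\mu)$, with arbitrary dependence. Fix $\beta\in(0,1)$ and $\eps,\sigma>0$. W.h.p.\ the number of atoms of weight at least $n^{-\beta}$, in either measure, that have no $\eps$-partner in the other is at most
\[
n^{a\beta+\sigma}\big(H^2(P_\Phi,P_{\hat\Phi})+n^{-2}\big).
\]
\end{proposition}

\section{Recovery via statistical queries}

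Theorem~\ref{thm:upper} concerns the exact posterior and says nothing about the cost of reaching it. We study this cost in the statistical query model of \citet{fgrvx}. An algorithm adaptively submits functions $f$ from documents to $[0,1]$. With $v=P_\Phi f$, a VSTAT$(n)$ oracle may return any number within $\max\{1/n,\sqrt{v(1-v)/n}\}$ of $v$. This is the accuracy of an average over $n$ documents, and it allows queries about rare long documents.

\begin{thm}\label{thm:sq}
Assume (A1)--(A3), and fix $\eps,\sigma,D>0$. Let $\mathcal K$ be a set of indices, determined by the weights, such that w.h.p.\ $z_k\ge n^{-D}$ for all $k\in\mathcal K$ and
\[
\sum_{k\in\mathcal K}z_k^2\le n^{-(1-\gamma)-\sigma}.
\]
There are $c>0$ and a VSTAT$(n)$ oracle for $P_\Phi$ with the following property. Any algorithm that makes at most $\exp(n^c)$ queries and returns at most $n^D$ sets w.h.p.\ $\eps$-detects no topic in $\mathcal K$.
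\end{thm}

Taking a single index shows that any given topic of weight $n^{-\beta}$, with $\beta>(1-\gamma)/2$, can be hidden. If $\beta>(1-\gamma)/(2-d)$, all present topics of weight below $n^{-\beta}$ can be hidden at once. So the number of topics that these algorithms can guarantee falls short of the posterior's whenever $a<2-d$.

\smallskip
\noindent\textbf{Example 3: The size of the gap}\\
Let $\eta=0.1$. In Example~1, the posterior recovers a fraction of about $0.75(1-\gamma)$ of the present topics, while query algorithms can guarantee at most $0.5(1-\gamma)$. In Example~2 with $d=0.4$, the two counts are about $(n/W)^{0.30}$ and at most $(n/W)^{0.25+o(1)}$.

\section{Conclusion}

Under (A1)--(A3), the two random measures play separate roles. The object-specific CRM and the topic prior fix the smallest recoverable weight, $(W/n)^{1/a}$. The base CRM fixes how many topics lie above it. The results concern a well-specified model with fixed parameters, and they locate the threshold only up to a factor $n^{o(1)}$. We do not claim a polynomial-time recovery algorithm. Collapsed Gibbs samplers are not statistical query algorithms, so Theorem~\ref{thm:sq} suggests, but does not prove, that they are slow to find the lightest recoverable topics when $a<2$.

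\appendix
\section{Appendix}

The law of the weights does not depend on $n$, and almost surely $z_R>0$ and $\Phi(S)<\infty$. It is therefore enough to prove each w.h.p.\ statement on the event $\{z_R\ge z_0,\ \Phi(S)\le L\}$, for arbitrary fixed $z_0$ and $L$. The same applies to $\hat\Phi$. Unnamed constants $C,c>0$ may depend on all fixed parameters, but not on $n$. Integration by parts in (A2) gives
\begin{equation}\label{eq:small}
\int_0^\tau z^b\rho(\dd z)\le\tau^{b-d+o(1)}\qquad(\tau\downarrow0,\ b\ge1).
\end{equation}
Let $\Mult(m,x)$ be the law of a bag of $m$ i.i.d.\ words from $x$, and let $\nu_x=\sum_m\kappa_m\Mult(m,x)$.

\begin{lemma}\label{lem:doc}
Fix $\alpha>0$.

(a) If $\phi(S)\le L$, $J\subset S$ and $m\ge1$, the probability under $\phi$ that a document has length $m$ and has a table with topic in $J$ is at most $C\phi(J)(pe^\alpha)^m$.

(b) Let $\phi_0=z_0\sum_{j\le R}\delta_{x_j}$ and $\bar x=R^{-1}\sum_{j\le R}x_j$. Let $\Omega$ be the convolution of the $R$ measures $\delta_\emptyset+z_0\nu_{x_j}$. For all $m\ge0$ and all finite $\phi\ge\phi_0$,
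\[
\Omega\ge c(pe^{-\alpha})^m\Mult(m,\bar x),\qquad P_{\phi_0}\ge c\,\Omega,\qquad(P_\phi*\Omega)(y)\le(1+|y|)^RP_\phi(y).
\]
\end{lemma}

\begin{proof}
(a) We may assume that $s=(pe^\alpha)^{-1}>1$. Let $Y$ be the document and $T_J$ its number of tables from $J$. By the Mecke formula and (A3),
\[
\E[T_Js^{|Y|}]=\phi(J)\Big(\sum_r\kappa_rs^r\Big)\exp\Big\{\phi(S)\sum_r\kappa_r(s^r-1)\Big\}\le C\phi(J).
\]
Now apply Markov's inequality.

(b) The law $\Mult(m,\bar x)$ is a mixture of the laws $\Mult(m_1,x_1)*\cdots*\Mult(m_R,x_R)$ with $\sum_jm_j=m$. By (A3), each of them appears in $\Omega$ with coefficient at least $c(pe^{-\alpha})^m$. This gives the first inequality. The second follows by keeping only the documents in which each topic has at most one table. For the third, let $T_j$ count the tables from the component $z_0\delta_{x_j}$ of $\phi$. The Mecke formula gives $(P_\phi*\Omega)(y)=\E[\prod_j(1+T_j)1\{Y=y\}]$, and $T_j\le|Y|$.
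\end{proof}

Fix a finite set of nonnegative exponents containing $0,1,2,3,4,a,2a$, and also $b,2b$ when $b$ is in use. Call a family of topics \emph{typical} if
\[
\Big|\Big\langle\prod_i\xi_i^{s_i}\Big\rangle-\prod_iM(s_i)\Big|\le W^{-1/4}
\]
for any four or fewer distinct members and any exponents $s_i$ from the set, and if each member satisfies $|\av{\xi^a\log\xi}-M'(a)|\le W^{-1/4}$.

\begin{lemma}\label{lem:typ}
(a) A family of polynomially many independent draws from $\mu$ is typical with probability at least $1-\zeta_n$.

(b) For all $s,\alpha>0$ there is an $R$ such that, for $R$ independent draws, w.h.p.\ $\bar\xi=W\bar x$ satisfies $\min_w\bar\xi(w)\ge1/W$ and $\|\bar\xi^{-s}-1\|\le\alpha$.
\end{lemma}

\begin{proof}
Write $\xi_i=G_i/\av{G_i}$, where the $G_i(w)$ are independent copies of $G$.

(a) Each quantity in the definition is a smooth function of finitely many averages of $W$ i.i.d.\ variables with all moments finite. By the Marcinkiewicz--Zygmund inequality, each average is within $W^{-1/3}$ of its mean except with probability $\zeta_n$. Take a union bound.

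(b) W.h.p.\ $\bar\xi(w)=(1+o(1))\bar G(w)$ uniformly in $w$, where the $\bar G(w)$ are i.i.d.\ gamma variables with shape and rate $R\eta$. We have $W\,\mathbb P(\bar G\le2/W)=O(W^{1-R\eta})$, and $\E(\bar G^{-s}-1)^2\to0$ as $R\to\infty$. Choose $R$ large and apply the law of large numbers.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:cost}}
\begin{proof}
Take $R$ and $\mathcal G_n$ from Lemma~\ref{lem:typ}(b), with $s=b-1$ and a small $\alpha$. For typical $x$,
\[
\av{\xi^b\bar\xi^{1-b}}\le\av{\xi^b}+\|\xi^b\|\,\|\bar\xi^{1-b}-1\|\le M(b)+\alpha M(2b)^{1/2}+o(1).
\]
Since $pM(b)<1$, we can fix $\alpha$ so that
\begin{equation}\label{eq:sub}
pe^{3\alpha}\av{\xi^b\bar\xi^{1-b}}\le1-c.
\end{equation}
Convolving both laws with $P_{\phi-\phi_0}$ cannot increase their divergence, so we may take $\phi=\phi_0$. Put $Q=P_{\phi_0}$ and $P=P_{\phi_0+z\delta_x}$.

Lemma~\ref{lem:doc}(b) and $\min_w\bar x(w)\ge W^{-2}$ give $\log(1/Q(y))\le C(1+|y|)\log W$. Hence every law with bounded mean length is within divergence $C\log W$ of $Q$. The number $T$ of tables from the new topic is Poisson$(z\kappa)$. Splitting $P$ according to whether $T=0$, convexity gives $\KL(P\|Q)\le Cz\log W$ for every $x$. Atypical $x$ therefore contribute at most $C\zeta_nz\log W$ to the integral.

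For typical $x$, split $P$ according to whether $T\le1$. This gives
\[
\KL(P\|Q)\le\KL(P'\|Q)+Cz^2\log W,\qquad P'=\frac{Q+z\,Q*\nu_x}{1+z\kappa}.
\]
Since $v\log v-v+1\le C|v-1|^b$ for $v\ge0$,
\[
\KL(P'\|Q)\le Cz^b\Big(1+\sum_y(Q*\nu_x)(y)^bQ(y)^{1-b}\Big).
\]
It remains to bound the sum. Let $f=\nu_x/\Omega$. By H\"older's inequality, $(Q*\nu_x)^b\le(Q*(f^b\Omega))\,(Q*\Omega)^{b-1}$. Lemma~\ref{lem:doc}(b) then bounds the sum by
\[
\sum_y(Q*(f^b\Omega))(y)(1+|y|)^R\le C\sum_y\nu_x(y)^b\,\Omega(y)^{1-b}(1+|y|)^R
\le C\sum_m(1+m)^R\big(pe^{3\alpha}\av{\xi^b\bar\xi^{1-b}}\big)^m.
\]
In the last step we used $\kappa_m\le C(pe^\alpha)^m$ and $\sum_y\Mult(m,x)(y)^b\,\Mult(m,\bar x)(y)^{1-b}=\av{\xi^b\bar\xi^{1-b}}^m$, the sum being over bags of length $m$. The series is bounded by~\eqref{eq:sub}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix $b\in(1,a)$. Condition on the weights and on $(x_1,\dots,x_R)\in\mathcal G_n$. Let $z_k\in[n^{-D},n^{-\beta}]$, so that $k>R$ for large $n$. Condition further on all topics except $x_k$, and put $\Phi_{-k}=\Phi-z_k\delta_{x_k}$.

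We compare the law of $(x_k,X)$ with the product law $\mu\otimes P_{\Phi_{-k}}^{\otimes n}$. By Proposition~\ref{prop:cost}, their divergence is at most $Cnz_k^b\log W$. Let $E_k$ be the event that $x_k$ is $\eps$-detected, and let $\lambda=\eps^2\eta W$. For a fixed set $A$, the variable $x_k(A)$ is beta distributed with mean $|A|/W$. It is sub-Gaussian with variance proxy $1/(4(\eta W+1))$ \citep{ma}. So $E_k$ has probability at most $n^De^{-2\lambda}$ under the product law. By~\eqref{eq:dv},
\[
\mathbb P(E_k)\le C\,\frac nW\,z_k^b\log W+\zeta_n.
\]
There are at most $Ln^D$ such indices. By~\eqref{eq:small}, the expected number of detected topics on the conditioning event is at most
\[
n^{1-\gamma-(b-d)\beta+o(1)}=n^{d\beta-(b\beta-a\beta_*)+o(1)}.
\]
Choose $b$ close enough to $a$ and apply Markov's inequality.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:contract}}
\begin{proof}
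Let $\tau=n^{-\beta_*}$, and split $\Phi=\Phi^++\Phi^-$ into the atoms with weight above and below $\tau$. Write $\ell_\Phi(X)=\prod_iP_\Phi(X_i)$. Let $\ell^+$ be the average of $\ell_\Phi$ over $\Phi^-$, and $\ell$ its average over $\Phi$. Define
\[
I_1=\log\frac{\ell_\Phi(X)}{\ell^+(X)},\qquad I_2=\log\frac{\ell^+(X)}{\ell(X)}.
\]

\emph{Light topics.} For large $n$, the event $\{z_R\ge z_0,\ (x_1,\dots,x_R)\in\mathcal G_n\}$ is determined by $\Phi^+$. On this event, apply~\eqref{eq:wu} to $\ell_\Phi(X)$ as a function of $\Phi^-$, and sum over all corpora $X$. With Proposition~\ref{prop:cost} and~\eqref{eq:small}, this gives
\[
\E[I_1\mid\Phi^+]\le n\int_0^\tau\!\!\int\E\big[\KL(P_{\Phi+z\delta_x}\|P_\Phi)\mid\Phi^+\big]\mu(\dd x)\rho(\dd z)\le n^{1-(b-d)\beta_*+o(1)}.
\]

\emph{Heavy topics.} List the $K$ atoms of $\Phi^+$ in random order. Let $Z$ record $K$ and, for each atom, its number of tables and its $W$ word counts in the whole corpus. The probability of a configuration of these atoms' tables depends on their weights and locations only through $Z$. Hence $X$ and $\Phi^+$ are independent given $Z$. So $\E I_2$, which is their mutual information, is at most the entropy of $Z$.

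Given $K$, each of the $K(W+1)$ counts has mean at most $Cn$, because $\int z\rho(\dd z)<\infty$. A count with mean $s$ has entropy at most $1+\log(1+s)$. Therefore
\[
\E I_2\le C(1+\E K)W\log n=n^{\gamma+d\beta_*+o(1)}=n^{1-(a-d)\beta_*+o(1)}.
\]

\emph{Two draws.} The negative part of a log-likelihood ratio has mean at most $1$ under its numerator. Take $b$ close to $a$, and put $t_n=\frac14n^{1-(a-d)\beta_*+\sigma}$. By Markov's inequality, w.h.p.\ $\ell_\Phi(X)/\ell(X)\le e^{t_n}$. The same holds for $\hat\Phi$, since $(\hat\Phi,X)$ and $(\Phi,X)$ have the same law.

The triple $(\Phi,\hat\Phi,X)$ has density $\ell_\Phi\ell_{\hat\Phi}/\ell$ with respect to the product of two copies of the prior and counting measure. Where both ratios are at most $e^{t_n}$, this density is at most $e^{t_n}(\ell_\Phi\ell_{\hat\Phi})^{1/2}$. Also $\sum_X(\ell_\Phi\ell_{\hat\Phi})^{1/2}=(1-H^2/2)^n$, where $H=H(P_\Phi,P_{\hat\Phi})$. Hence $\mathbb P(H^2>4t_n/n)\le e^{-t_n}+o(1)$.
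\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:match}}
\begin{proof}
It is enough to prove the bound with $5\sigma$ in place of $\sigma$, for $\sigma<\min(\eps,1)$. Fix $D$ with $(1-d)D>2$, and delete all atoms of weight below $n^{-D}$ from both measures. By~\eqref{eq:small}, w.h.p.\ the deleted mass is at most $n^{-2}$. The new squared Hellinger distance is then at most $C(H^2(P_\Phi,P_{\hat\Phi})+n^{-2})$. From now on, $\Phi$, $\hat\Phi$ and $H$ refer to the truncated measures. Each has at most $Ln^D$ atoms, and w.h.p.\ each family of topics is typical. The rest of the proof is deterministic.

We choose small positive constants $\alpha,r,\delta,h$ in this order. The index $k$ refers to $\Phi$ and the index $j$ to $\hat\Phi$. Put $t=a-1$ and $V=1/\eta$.

\smallskip
\emph{Step 1: geometry.} Suppose that functions $v_i$ have bounded norms and pairwise inner products $o(1)$, and that $\|f\|\le C$. Then
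\begin{equation}\label{eq:bessel}
\#\{i:|\av{fv_i}|>\alpha\}\le B
\end{equation}
for a constant $B$ depending on $\alpha$. Indeed, $B+1$ such indices would give $(B+1)\alpha\le\|f\|\,\|\sum\pm v_i\|\le C\sqrt{B+1}+o(1)$.

Let $\chi_k=\xi_k^a-M(a)$ if $a<2$, and $\chi_k=g_k$ if $a=2$. Say that $j$ is \emph{linked} to $k$ if $|\av{\hat g_j\chi_k}|>\alpha$, and \emph{close} to $k$ if $\|\hat\xi_j-\xi_k\|\le r$. For small enough $r\le\eps$ and large $n$, the following hold.
\begin{itemize}
\item[(G1)] Each $k$ has at most $B$ linked indices $j$, and each $j$ is linked to at most $B$ indices $k$.
\item[(G2)] Each atom is close to at most one atom of the other measure. If $j$ is close to some $k'\ne k$, then $j$ is not linked to $k$.
\item[(G3)] If $a<2$, then $\av{\hat\xi_j\xi_k^t}\le M(a)+O(W^{-1/4})$. If $a=2$, then $|\av{\hat g_jg_k}|\le V+O(W^{-1/4})$. When $j$ is not close to $k$, these bounds improve to $M(a)e^{-\delta}$ and $Ve^{-\delta}$.
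\end{itemize}
Fact (G1) is~\eqref{eq:bessel}, applied to the families $\{\hat g_j\}$ and $\{\chi_k\}$. Fact (G2) holds because distinct topics of one family are at distance $\sqrt{2V}+o(1)$, and $|\av{\hat g_j\chi_k}|\le|\av{g_{k'}\chi_k}|+r\|\chi_k\|$.

To prove (G3), drop the indices. For $a<2$, let $\Delta=\hat\xi^a/a+t\xi^a/a-\hat\xi\xi^t$ and $\omega=\max(\xi,\hat\xi)$. Taylor's theorem gives $\Delta\ge\frac t2(\hat\xi-\xi)^2\omega^{t-1}$. Hence
\[
\|\hat\xi-\xi\|^4\le\av{(\hat\xi-\xi)^2\omega^{t-1}}\av{\omega^{3-t}}\le C\av\Delta,
\]
while $\av{\hat\xi\xi^t}=M(a)-\av\Delta+O(W^{-1/4})$. For $a=2$, we have $\pm\av{\hat gg}=V-\frac12\|\hat g\mp g\|^2+O(W^{-1/4})$. The norm $\|\hat g+g\|$ is bounded away from zero, because $4/\eta^2+o(1)=\av{\hat g^3+g^3}\le C\|\hat g+g\|$. This proves (G3).

\smallskip
\emph{Step 2: a single scale.} Call $k$ \emph{covered} if it is close to some $j$ with $\hat z_j\ge n^{-\sigma}z_k$. Define covered atoms of $\hat\Phi$ symmetrically. Let $z\in[n^{-\beta},L]$. Let $U$ be a nonempty set of uncovered indices $k$ with $z_k\in[z,n^hz)$, none of which has a linked $j$ with $\hat z_j\ge n^hz$. We claim that
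\begin{equation}\label{eq:scale}
H^2\ge|U|\,z^an^{-4\sigma}.
\end{equation}

We test on documents of a single length $m\asymp\log n$, chosen below independently of $\alpha,r,\delta,h$. Take $h\le\sigma/2$ so small that $n^h\le e^{\delta m/2}$. For $k\in U$, divide the documents of length $m$ generated from $\hat\Phi$ into three classes:
\begin{itemize}
\item[(i)] those with a table from an atom close to $k$;
\item[(ii)] the others with a table from an atom linked to $k$;
\item[(iii)] all the rest.
\end{itemize}
By Lemma~\ref{lem:doc}(a), (G1), (G2) and the definition of $U$, their probabilities are at most
\begin{equation}\label{eq:classes}
zn^{-\sigma/2}p^me^{o(m)},\qquad ze^{\delta m/2}p^me^{o(m)},\qquad p^me^{o(m)}.
\end{equation}
Given the tables, the words $y_1,\dots,y_m$ are independent.

\emph{The case $a<2$.} Here $pM(a)=1$. Let $u=M'(a)/M(a)>0$, and set
\[
m=\Big\lceil\frac{\log(1/z)+2\sigma\log n}{u}\Big\rceil,\qquad\alpha=\frac{\sigma u}4,\qquad s_0=ze^{-tmu}.
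\]
Then $e^{\alpha m}\le n^\sigma$. Define
\[
\mathcal A_k=\Big\{y:|y|=m,\ \sum_l\log\xi_k(y_l)\ge mu-m^{2/3}\Big\},\qquad\mathcal A=\bigcup_{k\in U}\mathcal A_k.
\]
Under the word law proportional to $\xi_k^a$, the variable $\log\xi_k$ has mean $u+O(W^{-1/4})$ and bounded variance. So under this law the sum is within $m^{2/3}$ of $mu$ with probability tending to one. The density of $x_k^{\otimes m}$ with respect to the $m$-fold product of this law is $\av{\xi_k^a}^m\prod_l\xi_k(y_l)^{-t}$. Hence $\Mult(m,x_k)(\mathcal A_k)\ge M(a)^me^{-tmu-o(m)}$. Counting only documents that consist of one table,
\[
P_\Phi(\mathcal A)\ge e^{-\kappa L}\sum_{k\in U}z\kappa_m\Mult(m,x_k)(\mathcal A_k)\ge|U|s_0n^{-o(1)}.
\]

We now bound $P_{\hat\Phi}(\mathcal A_k)$. In classes (i) and (ii), apply Markov's inequality to $\prod_l\xi_k(y_l)^t$. By (G3) and~\eqref{eq:classes}, these classes contribute at most $s_0n^{-\sigma/2+o(1)}$ and $s_0e^{-\delta m/2+o(m)}$. In class (iii), apply Markov's inequality to $\prod_l\xi_k(y_l)^a$. Each factor has mean at most $M(a)+\alpha+o(1)$, and $M(a)\ge1$. The contribution is therefore at most $e^{-amu+\alpha m+o(m)}\le s_0n^{-\sigma+o(1)}$.

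Thus $P_{\hat\Phi}(\mathcal A)\le|U|s_0n^{-c}$. Since $s_0\ge cz^an^{-2\sigma}$, the first inequality in~\eqref{eq:hell} gives~\eqref{eq:scale}.

\emph{The case $a=2$.} Let $C_1\ge1$ bound $|\av{\xi g_kg_{k'}}|$ for all $k,k'$ and all topics $\xi$ of either measure. Take $m=\lfloor s\log n\rfloor$, with $s>0$ so small that $C_1^m\le n^\sigma$ and $(pV)^m\ge n^{-\sigma}$. Then take $\alpha$ so small that $\alpha^m\le n^{-2D}$. Set
\[
s_0=z(pV)^m,\qquad f_k(y)=1\{|y|=m\}\prod_lg_k(y_l),\qquad f=\sum_{k\in U}f_k.
\]
Under $\Phi$, the mean of $g_k$ is $V+O(W^{-1/4})$ for a word from topic $k$, and $O(W^{-1/4})$ for any other word. Documents drawn entirely from topic $k$ contribute at least $z_k(pV)^mn^{-o(1)}$ to $P_\Phi f_k$. By Lemma~\ref{lem:doc}(a), the others contribute at most $z_k(pV)^mn^{o(1)}W^{-1/4}+\zeta_n$ in absolute value. So $P_\Phi f_k\ge s_0n^{-o(1)}$. Under $\hat\Phi$, (G3) and~\eqref{eq:classes} give
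\[
|P_{\hat\Phi}f_k|\le s_0n^{-\sigma/2+o(1)}+s_0e^{-\delta m/2+o(m)}+\alpha^m\le s_0n^{-c}.
\]

Next, condition on the tables of a document of length $m$, under either measure, and let $\xi_{(l)}$ be the topic of word $l$. The conditional mean of $f^2$ is $\sum_{k,k'\in U}\prod_l\av{\xi_{(l)}g_kg_{k'}}$. The functions $g_kg_{k'}$, over unordered pairs with $k\ne k'$, satisfy the hypothesis of~\eqref{eq:bessel}. So at most $mB$ such pairs have a factor larger than $\alpha$ in absolute value. Hence
\[
P_\Phi f^2+P_{\hat\Phi}f^2\le2(|U|+2mB)C_1^m+2|U|^2\alpha^m\le|U|n^{\sigma+o(1)}.
\]
Since $s_0\ge zn^{-\sigma}$, the second inequality in~\eqref{eq:hell} gives~\eqref{eq:scale}.

\smallskip
\emph{Step 3: all scales.} Let $u_i$ be the number of uncovered atoms, in the two measures together, with weight at least $n^{-\beta+ih}$. Then $u_i=0$ for $i\ge\beta/h+1$.

Let $k$ be uncovered, and suppose that a heavier atom $j$ is linked to it. The atom $j$ is not close to $k$, since otherwise $k$ would be covered. By (G2), it is not close to any other atom either. So $j$ is uncovered. By (G1), each such $j$ is linked to at most $B$ indices $k$. At scale $z=n^{-\beta+ih}$, the uncovered indices without a linked atom of weight at least $n^hz$ form a set $U$ as in Step~2. The same reasoning applies with the two measures interchanged. Therefore
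\[
u_i\le(1+B)u_{i+1}+2H^2n^{a\beta+4\sigma}.
\]
The number of scales is bounded, so $u_0\le CH^2n^{a\beta+4\sigma}$.

Finally, suppose that $k$ has weight at least $n^{-\beta}$, is covered by $j$, and has no $\eps$-partner. Then $\hat z_j>n^\sigma z_k$. By (G2), $j$ is uncovered and determines $k$. The same holds with the measures interchanged. So at most $2u_0$ atoms of weight at least $n^{-\beta}$ lack a partner.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:count}}
\begin{proof}
The marginal law of $\hat\Phi$ is CRM$(\rho,\mu)$. By Propositions~\ref{prop:contract} and~\ref{prop:match}, w.h.p.\ the number of atoms without a partner is at most
\[
2n^{a\beta-(a-d)\beta_*+2\sigma}=2n^{d\beta-(a-d)(\beta_*-\beta)+2\sigma}.
\]
The number of atoms with weight at least $n^{-\beta}$ is Poisson, with mean $\rho[n^{-\beta},\infty)=n^{d\beta+o(1)}$ tending to infinity. Taking $\sigma$ small proves the theorem.

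Each of these atoms is absent from the corpus with probability at most $\exp(-\kappa n^{1-\beta})$, so w.h.p.\ all are present. If $(1-d)D>1$, then by~\eqref{eq:small} w.h.p.\ no topic of weight below $n^{-D}$ is present. The corollary now follows from the two theorems.
\end{proof}

The query bound needs one more lemma. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{lemma}\label{lem:chaos}
Let $\varphi:\{1,\dots,W\}^m\to[0,1]$ have average $\bar\varphi$, and let $F(x)=\sum_y\varphi(y)\prod_lx(y_l)$ with $x\sim\mu$. There is a constant $C$, depending only on $\eta$, such that for every even $q$ with $C(mq)^2\le\sqrt W$,
\[
\|F-\E F\|_q\le C(mq)^2\sqrt{\bar\varphi/W}.
\]
\end{lemma}

\begin{proof}
Write $x=G/(W\av G)$, and let $\tilde F=W^{-m}\sum_y\varphi(y)\prod_lG(y_l)=\av G^mF$. The variable $\av G$ is independent of $x$, and $\E\av G^m\ge1$. Conditioning on $x$ gives $\|F-\E F\|_q\le\|\tilde F-\E\tilde F\|_q$.

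The $r$-th cumulant of a gamma variable with shape and rate $\eta$ is $(r-1)!\,\eta^{1-r}$. By the moment-cumulant formula,
\[
\E(\tilde F-\E\tilde F)^q=W^{-mq}\sum_\pi\prod_{A\in\pi}(|A|-1)!\,\eta^{1-|A|}\sum_{y}\prod_{i\le q}\varphi(y_{i1},\dots,y_{im}).
\]
Here $\pi$ runs over the partitions of a $q\times m$ array in which no row is a union of blocks, and $y$ runs over the arrays of words that are constant on the blocks of $\pi$.

Suppose that $s$ blocks lie within single rows. Summing out their words increases the product of the $\ell_2$ norms of the $q$ factors by at most $W^{s/2}$. Every remaining word occurs in at least two factors. Applying the Cauchy--Schwarz inequality to one word at a time bounds the inner sum by $W^{s/2}(\sum_y\varphi(y)^2)^{q/2}\le W^{(s+mq)/2}\bar\varphi^{q/2}$.

Put $j=mq-s$. Every row meets a block shared with another row, so $j\ge q$. At most $2j$ positions lie outside singleton blocks. The weights $\prod_A(|A|-1)!$ count permutations with the given cycles, so the partitions with a given $j$ have total weight at most $(Cmq)^{2j}$. The moment is therefore at most $\bar\varphi^{q/2}\sum_{j\ge q}((Cmq)^2/\sqrt W)^j$, which gives the claim after enlarging $C$.
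\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sq}}
\begin{proof}
Fix $\alpha<\min(\sigma/8,1/2)$ with $p^{1/2}e^{2\alpha}<1$. By Lemma~\ref{lem:typ}(b), there is an $R$ such that w.h.p.\ the $R$ heaviest topics satisfy $\av{\bar\xi^{1-1/\alpha}}\le e$. For large $n$, none of them is in $\mathcal K$. Condition on the weights and on all topics outside $\mathcal K$. Take $0<c<\min(\sigma/24,\gamma/8)$, and let $q=2\lceil n^c\rceil$.

For a query $f$, the oracle answers $\bar v=\E P_\Phi f$ if this answer is allowed, and $P_\Phi f$ otherwise. We show that for each fixed $f$, the answer $\bar v$ is allowed with probability at least $1-e^{-q}$. Replacing $f$ by $1-f$ if necessary, assume that $\bar v\le1/2$. Let $Y=P_\Phi f+1/n$.

Fix $k\in\mathcal K$, and put $Q=P_{\Phi-z_k\delta_{x_k}}$ and $Y_k=Qf+1/n$. Then $Y_k\le e^{\kappa z_k}Y\le CY$. We have
\[
P_\Phi f=\sum_{m\ge0}\pi_mF_m(x_k),\qquad F_m(x)=(Q*\Mult(m,x))f,
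\]
where $\pi_m$ is the probability that topic $k$ emits $m$ words in a document. By Lemma~\ref{lem:doc}(a), $\pi_m\le Cz_k(pe^\alpha)^m$ for $m\ge1$. By Lemma~\ref{lem:doc}, splitting at length $(\log n)^2$,
\[
F_m(\bar x)\le C(e^\alpha/p)^m\sum_y(1+|y|)^RQ(y)f(y)\le C(e^\alpha/p)^m(\log n)^{2R}Y_k.
\]
Let $x_0$ be the uniform topic. H\"older's inequality and $Y_k\ge1/n$ give
\[
F_m(x_0)\le F_m(\bar x)^{1-\alpha}\av{\bar\xi^{1-1/\alpha}}^{\alpha m}\le C(e^{2\alpha}/p)^mn^{2\alpha}Y_k.
\]

For $1\le m\le(\log n)^2$, apply Lemma~\ref{lem:chaos} to $F_m$, for which $\bar\varphi=F_m(x_0)$. The larger values of $m$ contribute at most $z_k\zeta_n$. The series $\sum_mm^2(p^{1/2}e^{2\alpha})^m$ converges. Writing $\E_k$ for integration over $x_k$, we obtain
\[
\|Y-\E_kY\|_q\le Cz_kq^2n^\alpha W^{-1/2}\|Y\|_q^{1/2}.
\]
Reveal the topics in $\mathcal K$ one at a time. The martingale differences of $Y$ are conditional expectations of the variables $Y-\E_kY$. By Burkholder's inequality,
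\[
\|Y-\E Y\|_q\le Cq^3n^\alpha\Big(\frac1W\sum_{k\in\mathcal K}z_k^2\Big)^{1/2}\|Y\|_q^{1/2}=o(1)\big(\|Y\|_q/n\big)^{1/2}.
\]
Since $\|Y\|_q\le\E Y+\|Y-\E Y\|_q$ and $\E Y\ge1/n$, it follows that $\|Y-\E Y\|_q=o(\sqrt{\E Y/n})$, uniformly in $f$.

By Markov's inequality, $|Y-\E Y|\le0.1\sqrt{\E Y/n}$ with probability at least $1-e^{-q}$. On this event, $Y\ge0.9\,\E Y$, and $v=P_\Phi f\le0.6$ for large $n$. Hence $|v-\bar v|\le0.11\sqrt{(v+1/n)/n}$, which is within the allowed tolerance.

Now fix the internal randomness of the algorithm and run it with the answers $\bar v$. Its queries and its output then do not depend on the topics in $\mathcal K$. By a union bound, the actual run coincides with this run except with probability $\exp(n^c-q)=o(1)$. By the sub-Gaussian bound used for Theorem~\ref{thm:lower}, the output of this run $\eps$-detects a topic in $\mathcal K$ with probability at most $Ln^{2D}e^{-2\eps^2\eta W}=o(1)$.
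\end{proof}

\end{document}
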